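# Can Content Providers Ruin Network Providers by Offering to Pay Them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Maillé and Schwartz, content providers (CPs) may volunteer a constant payment per click to access providers (ISPs). We keep that model, in which demand is exponential, user prices may be negative and ISPs cannot decline payments. We let each CP volunteer any nonnegative, nondecreasing function of the traffic instead.

With one ISP, an optimal tariff always involves a positive payment, yet leaves the ISP with strictly less revenue than neutrality does. We find the exact advertising rate from which the CP can take the whole maximal joint profit; the ISP then invests nothing. With $N$ equal ISPs, when CPs select the continuation equilibrium, we determine the corresponding rate asymptotically. It is linear in $N$, and above it zero investment is the only symmetric equilibrium. Restricting CPs to concave tariffs that never pay more for a click than it earns rules out this collapse.

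## I. Introduction

The network neutrality debate mostly concerns charges that ISPs impose on CPs. Payments that CPs choose to make seem less controversial. Maillé and Schwartz [1] study them in the two-sided market of Musacchio, Schwartz and Walrand [2]. They find that CPs offer $a-\theta$ per click, where $a$ is the advertising revenue per click and $\theta$ the mean willingness-to-pay of users. In their numerical study, ISP investments and user welfare exceed their neutral levels when $a$ is large relative to $\theta$.

A CP that is free to choose the rate could also choose the shape of the payment, for instance one flat fee per band of traffic. This paper asks whether ISPs still benefit in that case. Since money only flows towards them, one might expect that they cannot lose. But in this model CPs invest last, so a tariff also commits a CP to a way of reacting to user prices. We show that this commitment can be used to take all of the ISPs' revenue.

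Other studies of payments chosen by CPs include Ma [3], on per-unit subsidies to users, and Malik *et al.* [4], on linear revenue sharing. In Jullien and Sand-Zantman [5] the network designs the tariffs. The idea that a promise to pay can act as a threat goes back to Schelling [6] and Jackson and Wilkie [7]; see also [8], [9]. In [7]–[9] payments may depend on the whole action profile. Ours depend only on the recipient's traffic and must be monotone, a restriction familiar from Innes [10]. Strausz [11] shows that the reactions of later movers can discipline earlier ones, Cong and Zhou [12] treat double moral hazard with limited liability, and Segal [13] analyzes offers that make each agent pivotal. We have not found earlier work that determines when monotone voluntary payments yield full extraction in a market of this kind.

Section II describes the model. Sections III and IV treat one ISP and several ISPs, Section V treats volume discounts, and Section VI concludes. The longer proofs are in the Appendix.

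## II. Model

There are $N$ ISPs, each a monopolist over its own users, and $M$ CPs. As in [1], the number of clicks by users of ISP $n$ on the content of CP $m$ is

$$B_{n,m}=\gamma\,c_m^v\,t_n^w\,e^{-p_n(m)/\theta}.$$

Here $c_m,t_n\ge0$ are investments, $p_n(m)\in\mathbb R$ is the user price, $\gamma>0$ depends on $M$ and $N$, and $v,w>0$ satisfy $v+w<1$. User welfare is $\mathrm{UW}=\theta\sum_{n,m}B_{n,m}$. Negative prices also occur in [1]. They can be read as prices below a delivery cost, since measuring prices net of such a cost only rescales $\gamma$.

### A. Payment structure

A *tariff* is a nondecreasing, left-continuous function $T:[0,\infty)\to[0,\infty)$ with $T(0)=0$. CP $m$ pays $T_{n,m}(B_{n,m})$ to ISP $n$. The neutral regime imposes $T=0$, and the per-click payments of [1] are linear functions.

### B. ISP and CP profits

With unit investment costs $\alpha,\beta$ and entry cost $c_e$, the profits of ISP $n$ and CP $m$ are

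$$\sum_m\big(p_n(m)B_{n,m}+T_{n,m}(B_{n,m})\big)-\alpha t_n,$$

$$\sum_n\big(aB_{n,m}-T_{n,m}(B_{n,m})\big)-\beta(c_m+c_e).$$

### C. Order of decisions

The order is that of [1]:

- a) ISPs invest;
- b) CPs choose tariffs;
- c) ISPs set prices;
- d) CPs invest.

After stage a), payoffs separate across CPs, and we treat each CP's game on its own. An *offer* is a choice of tariffs together with a pure subgame-perfect equilibrium of stages c) and d). It is *optimal* if no offer gives the CP more. Thus the CP selects the continuation equilibrium, as in [13].

An investment profile is an *equilibrium* if no ISP gains by deviating, for some choice of optimal offers at that profile and at its unilateral deviations.

### D. The normalized game

Fix one CP and a nonzero investment profile, and discard ISPs with $t_n=0$. Put

$$\rho=\frac a\theta,\qquad X=\sum_nt_n^w,\qquad \sigma_n=\frac{t_n^w}{X},\qquad z_n=\frac{p_n+a}{\theta}.$$

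We call $\sigma_n$ the share of ISP $n$ and $z_n$ its price. Define

$$c^*=\Big(\frac{v\theta\gamma Xe^{\rho-1}}{\beta}\Big)^{\frac1{1-v}},\qquad y=\Big(\frac c{c^*}\Big)^v,\qquad b_n=ye^{1-z_n}.$$

We measure money in units of $\Xi=\beta c^*/v$. Then $\Xi=\kappa X^{1/(1-v)}$ with $\kappa$ independent of the investments, and $\theta B_n=\Xi\sigma_nb_n$.

Write the CP's net revenue from ISP $n$ as $aB_n-T_n(B_n)=\Xi\sigma_ng_n(b_n)$. A function $g_n$ is admissible exactly when $\rho b-g_n(b)$ is a tariff. Ignoring sunk costs, the CP earns $W$ and ISP $n$ earns $\sigma_nR_n$, where

$$W=\sum_n\sigma_ng_n(b_n)-vy^{1/v},\qquad R_n=z_nb_n-g_n(b_n).$$

A best response $y$ always exists, by upper semicontinuity and $g_n(b)\le\rho b$. In any offer $W\ge0$ and $R_n\ge0$, since $y=0$ and $z_n=\rho$ are available.

Let
$$\Gamma(y)=1-v+vy^{1/v},$$
so that $\Gamma(y)\ge y$. Since $z_nb_n\le y$,

$$W+\sum_n\sigma_nR_n\le y-vy^{1/v}\le1-v,\tag{1}$$

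with equality throughout only if $y=1$ and all $z_n=1$. We speak of *full extraction* when $W=1-v$. If it is possible, every optimal offer achieves it and leaves each ISP with zero revenue.

We record two further bounds. First, let $V=\sum_n\sigma_nb_n$. Substituting $z_n=1+\ln(y/b_n)$ in the left side of (1), applying Jensen's inequality and maximizing over $y$ gives

$$W\le(1-v)V(1-\ln V),\qquad\text{hence } V\le e.\tag{2}$$

Second, for $\rho\ge1$ the payment of $a-\theta$ per click is the tariff with $g_n(b)=b$. With $E=\sum_n\sigma_ne^{1-z_n}$, the CP then earns $(1-v)E^{1/(1-v)}$. Also $R_n=(z_n-1)e^{1-z_n}E^{v/(1-v)}$, which is maximized in $(1,2]$. A maximizer over $[1,2]^N$ of the potential $E^{v/(1-v)}\prod_n(z_n-1)e^{1-z_n}$ is therefore a price equilibrium [14]. This offer has

$$W\ge W_c:=(1-v)e^{-1/(1-v)}.\tag{3}$$

## III. Analysis of the game with one ISP

Let $W^0$ and $R^0>0$ be the payoffs under neutrality.

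**Proposition 1.** *Let $N=1$ and $\rho>0$. An optimal offer exists. In every optimal offer the CP makes a strictly positive payment, $W>W^0$, and $R<R^0$.*

*Proof.* See Appendix B. ∎

The ISP's profit is $M\kappa R\,t^{w/(1-v)}-\alpha t$. If CPs use the same normalized optimal offer at every $t$, the ISP therefore invests the fraction $(R/R^0)^{(1-v)/(1-v-w)}<1$ of its neutral investment. That fraction can be zero.

**Proposition 2.** *The equation*
$$\frac{\Gamma(b)}b=1+v\ln\frac{\Gamma(b)}{vb^{1/v}}$$
*has a unique root $b_v\in(0,1)$. Put $\zeta=\Gamma(b_v)/b_v$ and $\rho_1=\zeta/v$. For $N=1$:*

- *full extraction is possible if and only if $a/\theta\ge\rho_1$;*
- *in that case the ISP earns zero in every subgame-perfect equilibrium of the CP's game, whether or not the CP selects the continuation. The ISP invests nothing, and user welfare is zero.*

*Proof.* See Appendix C. ∎

Numerically, $\rho_1\approx8.5$ for $v=0.3$ and $\rho_1\approx5.3$ for $v=0.5$. The default values of [1] are $v=0.3$ and $\rho=1.5$, which is below the threshold.

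The extracting tariff is simple. In normalized units, the CP pays a flat fee $(\rho-\zeta)b_v$ for traffic in $(0,b_v]$ and a flat fee $\rho-1$ for traffic in $(b_v,1]$. It also hands over the advertising revenue from any further clicks. The ISP then has three options.

1. At $z\le1$ the CP fills the second band, and the ISP earns $z-1\le0$.
2. At $1<z\le\zeta$ the CP cuts its traffic to $b_v$ to pay the lower fee, and the ISP earns $(z-\zeta)b_v\le0$.
3. At $z>\zeta$ the CP cannot cover even the lower fee and produces no content.

Every positive user price belongs to the third case. So the ISP cannot recover its neutral revenue by ignoring the tariff.

## IV. Analysis of the game with several ISPs

With several ISPs the threat is harder to make credible, because the same content serves all of them. We first give a bound valid for all shares.

**Proposition 3.** *Let $\rho\ge1$. For any shares, the CP has an offer with $W\ge1-v-e^{-\rho}$. Optimal offers therefore satisfy $\sum_n\sigma_nR_n\le e^{-\rho}$. In every equilibrium,*
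$$\mathrm{UW}\le D\,\exp\Big(-\frac{w\rho}{1-v-w}\Big)\,\mathrm{UW}^{\rm click},$$
*where $D$ depends only on $N,v,w$, and $\mathrm{UW}^{\rm click}$ is user welfare at the per-click outcome of [1, Proposition 2] with the same $M$.*

*Proof.* See Appendix D. ∎

This is a quantitative form of the usual hold-up problem. The next result says when ISP revenue vanishes altogether.

**Proposition 4.** *Fix $v$.*

1. *There is a constant $A_v$ such that full extraction is possible whenever $\rho\ge A_v/\min_n\sigma_n$.*
2. *Let $\varepsilon>0$, let shares be equal, and let $N\ge N_0(v,\varepsilon)$. If $\rho\ge(1+\varepsilon)(1-v)N$, full extraction is possible. If $1\le\rho\le(1-\varepsilon)(1-v)N$, no offer that leaves all ISPs with zero revenue is optimal.*

*Proof.* The extracting offers are built in Appendix E. Here we prove the last assertion.

Suppose $R_n=0$, and let ISP $n$ deviate to a price above $\max(\rho,z_n)$. Any traffic would give it positive revenue, so the CP must respond with $y=0$ and earn zero. As tariffs are nondecreasing, keeping $y$ unchanged would earn the CP at least $W-\rho\sigma_nb_n$. Hence $W\le\rho\sigma_nb_n$. If all ISPs earn zero, summing over $n$ gives
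$$NW\le\rho V.$$

If the offer is also optimal, (2) and (3) give $\rho\ge NW_c/e$. As $N\to\infty$, Proposition 3 then gives $W\to1-v$, and (2) gives $V\to1$. Thus $\rho\ge(1-o(1))(1-v)N$. ∎

At the threshold, the advertising revenue $\rho/N$ generated by a single ISP equals the whole surplus $1-v$, to first order. Above it, the loss of one ISP's traffic can make content unprofitable.

**Corollary.** *For every $N$ and $M$, zero investment is an equilibrium when $\rho\ge\rho_1$. It is the only symmetric equilibrium when $\rho\ge A_vN$, and also when $\rho\ge(1+\varepsilon)(1-v)N$ with $N$ large enough in terms of $v$ and $\varepsilon$.*

*Proof.* An ISP that deviates alone from zero investment is covered by Proposition 2. Each of the last two conditions implies $\rho\ge\rho_1$; for the first, apply Proposition 4 with one ISP. At a positive symmetric profile, Proposition 4 gives each ISP zero revenue, so it prefers not to invest. ∎

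At that equilibrium no CP recovers a positive entry cost. In the neutral regime, by contrast, investments are positive for every $\rho>0$ and fixed $M$ [1, Proposition 1].

## V. Volume discounts

Call a tariff a *discount tariff* if it is concave and $a$-Lipschitz. Examples are a per-click rate in $[0,a]$, and such a rate with a budget cap. The corresponding $g_n$ is convex and nondecreasing.

**Proposition 5.** *Let $\rho\ge1$ and allow only discount tariffs. There is $\delta_v>0$, depending only on $v$, such that for any shares, every offer with $W\ge W_c$ satisfies $R_n\ge\delta_vb_n$ for all $n$ and $\sum_n\sigma_nR_n\ge\delta_v$. This covers all optimal offers, and zero investment is not an equilibrium.*

*Proof.* Let $Q=y^{1/v}$ and $\omega=W/Q$. By (1), $vQ\le y$, so $Q\le v^{-1/(1-v)}$ and $\omega\ge W_cv^{1/(1-v)}$. Convexity and the optimality of $y$ give, with right derivatives,
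$$\sum_j\sigma_jg_j(b_j)\le\sum_j\sigma_jb_jg_j'(b_j)\le Q.$$
In particular $\omega\le1$.

Let ISP $n$ raise its price by $x=\omega/2$. Let $y'$ be the CP's response and $b'$ the new traffic of ISP $n$. Keeping $y$ would earn the CP at least $W-xQ$.

If $y'\le y$, the CP earns at most $(y'/y)Q$, so $y'/y\ge\omega/2$. Also $g_n(b')/b'\le g_n(b_n)/b_n\le z_n$, so the deviation yields at least $xb'$.

If $y'>y$, put $h=e^{1-z_n}$. Revealed preference and then convexity give
$$g_n(y'h)-g_n(yh)\le g_n(y'he^{-x})-g_n(yhe^{-x})\le e^{-x}\big(g_n(y'h)-g_n(yh)\big).$$
So $g_n$ is constant on $[yh,y'h]$, and hence zero on $[0,y'h]$. Then $z_n\ge0$, and the deviation again yields at least $xb'$.

In both cases $R_n\ge xe^{-x}(\omega/2)b_n\ge\omega^2b_n/7$. By (2), $V$ has a positive lower bound depending only on $v$, which gives both inequalities. Optimal offers are covered by (3). Finally, an ISP that alone invests a small $t$ earns at least $\delta_vM\kappa t^{w/(1-v)}>\alpha t$. ∎

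## VI. Concluding Comments

The case for voluntary payments in [1] depends on their form. When advertising is lucrative enough, general monotone tariffs give ISPs nothing to invest for, although every payment is made to them. A regulator who permits such payments could limit them to discount tariffs. With one ISP, a right to reject the whole tariff would also restore at least the neutral revenue.

The collapse uses prices below cost, which the model allows. With several ISPs, we assume that CPs select the continuation equilibrium, and we have not excluded asymmetric equilibria in which some active ISP has a share below $A_v/\rho$. Proposition 3 bounds user welfare in any such equilibrium. We also leave open the existence of equilibria with positive investment when $N\ge2$, and the exact threshold for each fixed $N\ge2$.

## Appendix

### A. CP responses with one ISP

At price $z$, producing traffic $b$ costs the CP $C(z,b)=v(be^{z-1})^{1/v}$. Its neutral response solves $\partial_bC=\rho$ and equals
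$$\bar b(z)=(\rho^ve^{1-z})^{1/(1-v)}.$$
The neutral payoffs are $\bar W(z)=(1-v)\rho\bar b(z)$ and $\bar R(z)=(z-\rho)\bar b(z)$. The function $\bar R$ increases strictly up to $z^0=\rho+1-v$ and then decreases strictly, with $\bar R''(z^0)<0$. Thus $W^0=\bar W(z^0)$ and $R^0=\bar R(z^0)$.

A *schedule* is a nonincreasing function $b(\cdot)$ on $\mathbb R$ with $0\le b\le\bar b$. To it we attach
$$W(z)=\frac1v\int_z^\infty C(s,b(s))\,ds,\qquad R(z)=zb(z)-C(z,b(z))-W(z).\tag{4}$$
On an interval where $b$ is constant, $R'=b$. The following lemma adapts the standard envelope characterization [15] to monotone tariffs.

**Lemma 1.** *Any selection of CP best responses to a tariff is a schedule, with payoffs (4). Every schedule arises in this way.*

*Proof.* Best responses are nonincreasing by revealed preference. They are at most $\bar b$, because beyond $\bar b$ the function $\rho b-C$ strictly decreases while the tariff does not. The CP's value is convex in $e^{z/v}$, has derivative $-C(z,b(z))/v$ in $z$ almost everywhere, and lies between $0$ and $\bar W$. This gives (4).

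Conversely, given a schedule, put $g(u)=\inf_z\{W(z)+C(z,u)\}$. The derivative in $z$ of the expression in braces has the sign of $u-b(z)$. So for $u=b(z)$ the infimum is attained at $z$, which makes $b(z)$ a best response.

The function $g$ is nonnegative, vanishes at $0$, and is concave and upper semicontinuous in $u^{1/v}$. It is therefore continuous. Let $u>0$. If $b\le u$ everywhere, $g$ is constant on $[u,\infty)$. Otherwise the infimum is attained at $z_u=\sup\{z:b(z)>u\}$, where $u\le\bar b(z_u)$. The right derivative of $g$ at $u$ is then at most $\partial_bC(z_u,u)\le\rho$. Hence $\rho u-g(u)$ is a tariff. ∎

An offer thus amounts to a schedule and a maximizer $z^*$ of $R$.

### B. Proof of Proposition 1

*Existence.* Take a maximizing sequence of offers $(b_j,z_j)$ with $W_j(z_j)\ge W^0$. The $z_j$ are bounded, because joint profit is nonpositive for $z\le0$ and its maximum tends to zero as $z\to\infty$. By Helly's selection theorem we may assume that $b_j\to b$ pointwise, $z_j\to z^*$ and $b_j(z_j)\to b^*$. Redefining $b(z^*)=b^*$ leaves a schedule. By dominated convergence, $z^*$ maximizes its $R$, and $W(z^*)=\lim W_j(z_j)$.

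*The CP gains.* For small $\varepsilon>0$, replace $\bar b$ on $(z^0-\varepsilon,z^0+2\varepsilon]$ by the constant $\bar b(z^0+2\varepsilon)$. For $z>z^0-\varepsilon$ we get
$$R(z)\le\bar R(z^0+2\varepsilon)<\bar R(z^0-\varepsilon).$$
For $z\le z^0-\varepsilon$ we get $R=\bar R+\Delta$ and $W=\bar W-\Delta$, with a constant $0\le\Delta=O(\varepsilon^2)$. The ISP chooses $z^0-\varepsilon$, and the CP earns $\bar W(z^0-\varepsilon)-\Delta>W^0$.

Now fix an optimal offer $(b,z^*)$, with traffic $b^*$, payment $T^*$ and payoffs $W^*,R^*$. Since $W^0<W^*\le\bar W(z^*)$, we have $z^*<z^0$ and $b^*>0$.

*The payment is positive.* If $T^*=0$, the tariff vanishes on $[0,b^*]$. Then $R(z)=(z-\rho)\min(b^*,\bar b(z))$ for $z\ge z^*$. This increases strictly just to the right of $z^*$, a contradiction.

*The ISP loses.* Suppose $R^*\ge R^0$. We first lower the peak of the neutral revenue. For $0<\eta<1$ and $0<\varepsilon<z^0-z^*$, consider the continuous, strictly decreasing schedule
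$$\tilde b(z)=\bar b\big(z+\eta(\varepsilon-|z-z^0|)^+\big),$$
and let $\tilde R$ be its revenue. By (4), $\partial_\eta\tilde R$ is continuous in $(\eta,z)$ and equals $-\varepsilon\bar b(z^0)+O(\varepsilon^2)$ at $(0,z^0)$. Fix $\varepsilon$ so that this is negative. Outside any neighborhood of $z^0$ the supremum of $\bar R$ is below $R^0$, and $\tilde R-\bar R=O(\eta)$ uniformly. Hence $\sup\tilde R<R^0$ for all small $\eta$.

We now splice the two schedules. Let $s^*\ge z^*$ solve $\tilde b(s^*)=b^*$. For $s\ge s^*$, define the schedule
$$b_s=\max(b,\tilde b(s))\ \text{ on }(-\infty,s],\qquad b_s=\tilde b\ \text{ on }(s,\infty).$$
The gain $\delta(s)=W_s(z^*)-W^*$ is continuous and tends to $0$ as $s\to\infty$.

On $[z^*,\infty)$ we have $b_{s^*}=\min(b^*,\tilde b)$. As $\eta\to0$ this tends to $\min(b^*,\bar b)$, whose value of $W$ at $z^*$ is $\rho b^*-C(z^*,b^*)=W^*+T^*$. So $\delta(s^*)>0$ for small $\eta$, and we can choose $s$ with
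$$0<\delta(s)\le R^0-\sup\tilde R.$$

On the half-line $\{z\le s:b(z)\ge\tilde b(s)\}$, which contains $z^*$, we have $R_s=R-\delta(s)$. At any other $z\le s$, the schedule $b_s$ is constant on $[z,s]$, so $R_s(z)\le\tilde R(s)$. Beyond $s$, $R_s=\tilde R$. Thus $z^*$ still maximizes $R_s$ and the CP gains $\delta(s)$, contradicting optimality. ∎

### C. Proof of Proposition 2

*The root.* The function $\mu(b)=\Gamma(b)/b$ decreases from $\infty$ to $1$ on $(0,1]$. Put
$$\Phi(b)=\mu(b)-1-v\ln\frac{\Gamma(b)}{vb^{1/v}},\qquad\text{so that}\quad\Phi'(b)=\frac{1-v}{b^2}\Big(\frac1{\mu(b)}+b^{1/v}-1\Big).$$
The bracket is increasing, so $\Phi$ first decreases and then increases. Since $\Phi(0^+)=\infty$ and $\Phi(1)=v\ln v<0$, it has a unique root $b_v$. On $(0,1]$ we have $\Phi(b)\ge0$ exactly when $b\le b_v$.

For $z\ge1$, let $k(z)=((z/v)^ve^{1-z})^{1/(1-v)}$, which is strictly decreasing. For $0<b\le1$, direct computation gives
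$$C(z,b)\ge zb\iff b\ge k(z),$$
$$\Phi(b)\ge0\iff b\ge k(\mu(b)),$$
$$k(z)\le\bar b(z)\iff z\le v\rho.$$
Also $k(\zeta)=b_v$ and $C(\zeta,b_v)=\zeta b_v=\Gamma(b_v)$.

*Necessity.* Under full extraction, $b(1)=1$, $W(1)=1-v$ and $R\le0$ everywhere. The second fact gives $g\le\Gamma$. Since $R(z)\ge(z-\rho)b(z)$, the number $z_0=\sup\{z:b(z)>0\}$ lies in $(1,\rho]$. From $W(z_0)=0$ we get $g\le C(z_0,\cdot)$. Hence, for $1<z<z_0$,
$$zb(z)\le g(b(z))\le\min\{C(z_0,b(z)),\Gamma(b(z))\}.$$

Let $u=b(z_0^-)\le1$. As $C(z_0,b)=o(b)$ near $0$, we have $u>0$. Passing to the limit gives $k(z_0)\le u$ and $z_0\le\mu(u)\le\mu(k(z_0))$. Applying $k$ to the last inequality yields $\Phi(k(z_0))\ge0$. So $k(z_0)\le b_v$, that is, $z_0\ge\zeta$. Finally, $k(z_0)\le u\le\bar b(z_0)$ gives $z_0\le v\rho$. Thus $\rho\ge\zeta/v$.

*Sufficiency.* Let $\rho\ge\zeta/v$ and let $\varepsilon\ge0$ be small. Take
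$$b(z)=1\ \text{ for }z\le1+\varepsilon,\qquad b(z)=b_v\ \text{ for }1+\varepsilon<z\le\zeta,\qquad b(z)=0\ \text{ for }z>\zeta.$$
This is a schedule, because $\bar b(1)>1$ and $b_v=k(\zeta)\le\bar b(\zeta)$. By (4), $R$ equals $z-G$, $(z-\zeta)b_v$ and $0$ on the three ranges, where
$$G=\Gamma(b_v)+v(1-b_v^{1/v})e^{\varepsilon/v}.$$
For $\varepsilon=0$ we have $G=1$, so $z=1$ is optimal for the ISP and $W=1-v$.

*Independence of the selection.* Take $\varepsilon>0$. Use the tariff equal to $(\rho-\zeta)b_v$ on $(0,b_v]$, to $\rho-G$ on $(b_v,1]$, and to $\rho b-G$ beyond. It is at least the tariff of Lemma 1 and agrees with it at $0$, $b_v$ and $1$, so it induces the same schedule.

By monotonicity, the best response is unique except at $z=1+\varepsilon$ and $z=\zeta$. At $\zeta$ it is at most $b_v$, and the CP's payoff increases strictly on $(0,b_v]$. So it is $0$ or $b_v$, and the ISP earns zero there.

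Since $1+\varepsilon-G=\varepsilon b_v^{1/v}+O(\varepsilon^2)>0$, prices just below $1+\varepsilon$ give positive revenue, while prices above it do not. In every continuation equilibrium the CP therefore earns at least $W(1+\varepsilon)$, which tends to $1-v$ as $\varepsilon\to0$. So the CP earns $1-v$ in every subgame-perfect equilibrium, and by (1) the ISP earns zero. ∎

### D. Proof of Proposition 3

The following lemma deals with price cuts, here and in Appendix E.

**Lemma 2.** *Let $r\ge0$. Suppose that $g_j\ge1-r$ on $[1,\infty)$ for all $j$, and that*
$$\sum_{j\ne n}\sigma_jg_j(y)\le(1-\sigma_n)(\Gamma(y)-r)\quad\text{for all }y>0.$$
*If $z_n<1$ and all other prices equal $1$, every CP best response gives $R_n\le r$.*

*Proof.* This is clear if $y=0$. Otherwise, $y$ must do at least as well as $y=1$, which earns at least $1-r-v$. With the displayed bound this gives $g_n(b_n)\ge\Gamma(y)-r\ge y-r\ge z_nb_n-r$. ∎

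*The offer.* Let $r=e^{-\rho}$. If $r\ge1-v$, the per-click offer suffices. Otherwise give every ISP
$$g(b)=\min\{\rho b,\ \Gamma(\min(b,1))-r\}.$$
This is admissible, and the two branches cross at a unique $b_0\in(0,1)$. When all prices equal $1$, the response $y=1$ is optimal and gives $W=1-v-r$ and $R_n=r$. Lemma 2 excludes profitable price cuts.

Let ISP $n$ choose $z>1$. Wherever $b_n>b_0$, the derivative of the CP's payoff in $\ln y$ is at most $\sigma_n(b_n^{1/v}-y^{1/v})<0$. So the response has $b_n\le b_0$, and $R_n=(z-\rho)ye^{1-z}$. This is nonpositive for $z\le\rho$. For $z>\rho$, the derivative in $y$ on $y>1$ is at most $\rho e^{1-z}-1<0$. Hence $y\le1$ and $R_n\le\max_z(z-\rho)e^{1-z}=r$. We therefore have an offer, and (1) gives the bound on ISP revenue.

*User welfare.* Consider an equilibrium with mean investment $\bar t>0$. Revenues cover investment costs, so $\alpha N\bar t\le e^{-\rho}M\Xi$. By concavity, $\Xi\le\kappa(N\bar t^{\,w})^{1/(1-v)}$. By (2), $\mathrm{UW}\le eM\Xi$.

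In our notation, the formulas of [1, Proposition 2] give
$$\alpha Nt_c=h_1M\Xi_c,\qquad\Xi_c=\kappa(Nt_c^w)^{1/(1-v)},\qquad\mathrm{UW}^{\rm click}=h_2M\Xi_c,$$
with $h_1,h_2>0$ depending only on $N,v,w$. Dividing gives $\Xi/\Xi_c\le(e^{-\rho}/h_1)^{w/(1-v-w)}$, and the claim follows. ∎

### E. The extracting offers of Proposition 4

We use parameters $0<u_n\le u<1$, $Y\ge2$ and $K$, and put $\lambda=(1-v)/(Y-1)<1$. Set $g_n(0)=0$ and
$$g_n(b)=\begin{cases}K-\rho(u_n-b),&0<b\le u_n,\\ \Gamma(u)-\rho(u-b),&u_n<b\le u,\\ \Gamma(b)-\lambda(b-1)^+,&u<b\le Y,\\ g_n(Y),&b>Y.\end{cases}$$
The first two ranges are flat-fee bands. Recall that $\mu(u)=\Gamma(u)/u>1$.

*Choice A (any shares).* Take $Y=2$, and $u$ so small that $1+\ln(2/u)\le\mu(u)$. Take $u_n=u$ and $K=\Gamma(u)$.

*Choice B (equal shares, $N\ge4$).* Take any $u\in(0,1)$, and $d\in(0,u/2)$ so small that $1+\ln(u/(u-2d))\le\mu(u)$. Let $u_n=u-d$ for $n\le N/2$ and $u_n=u-2d$ otherwise. Take $K=1+\ln(Y/(u-2d))$, with $Y$ so large that $K\le vY^{1/v}$. Require $\rho\ge8K/d$.

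Both choices satisfy
$$\Gamma(u)\le K\le vY^{1/v},\qquad u_n\Big(1+\ln\frac Y{u_n}\Big)\le K,\qquad 1+\ln\frac u{u_n}\le\mu(u).\tag{5}$$
We show that they give full extraction provided that
$$\rho u_n\ge Y^{1/v}+(1/\sigma_n-1)\lambda Y\quad\text{for all }n.\tag{6}$$

This proves the proposition. In choice A, (6) holds when $\rho\ge A_v/\min_n\sigma_n$ with $A_v=2^{1/v}/u$. In choice B, the requirements on $\rho$ hold when
$$\rho\ge\frac{Y}{(Y-1)(u-2d)}(1-v)N+\text{const},$$
with a constant independent of $N$, and the fraction can be made arbitrarily close to $1$.

*Admissibility.* By (5) and (6), the flat fees satisfy $0\le\rho u_n-K\le\rho u-\Gamma(u)$. Beyond $u$, $g_n$ is continuous with $g_n'\le Y^{1/v-1}\le\rho$.

*The intended outcome.* Let $y_0=0$ in choice A and $y_0=u-d$ in choice B. For $y>y_0$, each $g_j(y)\le\Gamma(y)$.

In choice B, let $0<y\le y_0$. Every $g_j(y)$ is at most $K$, and in one of the two groups it is at most $K-\rho d$. Each group contains at least a quarter of any $N-1$ ISPs. Hence
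$$\sum_{j\ne n}g_j(y)\le(N-1)(K-\rho d/4)\le-K.\tag{7}$$

In both choices it follows that $\sum_j\sigma_jg_j\le\Gamma$. So when all prices equal $1$, the response $y=1$ is optimal and gives $W=1-v$ and $R_n=0$. The hypotheses of Lemma 2 hold with $r=0$, so price cuts are unprofitable.

*Price increases.* Let ISP $n$ choose $z=1+x$ with $x>0$. Write $b=ye^{-x}$ and $\ell=1/\sigma_n-1$. The CP's payoff divided by $\sigma_n$ is
$$J(y)=H(y)+g_n(b),\qquad H(y)=\frac1{\sigma_n}\Big(\sum_{j\ne n}\sigma_jg_j(y)-vy^{1/v}\Big).$$
On $[u,Y]$ we have $H(y)=\ell(1-v)-vy^{1/v}-\ell\lambda(y-1)^+$. The function $H$ is continuous on $(y_0,\infty)$. By (5) and (6), it satisfies, away from its kinks,

- $H(Y)\le-K$;
- $yH'(y)\le-y^{1/v}$ for $y>u$;
- $H'(y)\ge-Y^{1/v-1}-\ell\lambda\ge-\rho u_n/Y$ for $y_0<y<Y$.

With $x_0=\ln(Y/u_n)$, we deduce four facts.

1. If $y\le y_0$, then $J\le0$, by (7).
2. If $y\ge Y$ and $b\le u$, then $J\le H(Y)+K\le0$.
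3. On $b\ge u$, $J$ is decreasing, since $yJ'\le b^{1/v}-y^{1/v}<0$.
4. If $x\le x_0$, then on $y_0<y\le\min(Y,ue^x)$ the function $J$ is nondecreasing, apart from a possible downward jump just after $b=u_n$. Indeed, $J'\ge\rho e^{-x}-\rho u_n/Y\ge0$ there.

Suppose $x\le x_0$. By these facts the CP has a best response with $b\in\{0,u_n,u\}$. If $b=0$, the ISP earns zero. If $b=u_n$, it earns $(1+x)u_n-K\le0$ by (5).

The remaining case is $b=u\ne u_n$. When $x\ge\ln(u/u_n)$, the response $b=u_n$ is at least as good for the CP, because $H$ decreases on $[u,\infty)$ and $K\ge\Gamma(u)$. When $x<\ln(u/u_n)$, the ISP earns $(1+x)u-\Gamma(u)\le0$ by (5).

At $x=x_0$, both nonzero candidates have $y\ge Y$, so $\max J=0$. Now let $x>x_0$. For $0<y\le Y$ the traffic lies in the first band, so $J(y)$ is smaller than it was at $x_0$. For $y\ge Y$, facts 2 and 3 give $J\le0$. Hence $y=0$ is a best response, and the ISP earns zero.

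After every unilateral deviation, the CP thus has a best response that gives the deviator at most zero. The offer achieves full extraction. ∎
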